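# The sample complexity of PAC verification

Claude

*Autonomous unpublished manuscript*

## Abstract

Models are often trained by parties whom their users cannot fully trust, so it matters how much data is needed to check a model rather than to learn one. In PAC verification, a verifier with a labeled sample interacts with an untrusted prover. It must either reject or output a classifier whose error is within $\varepsilon$ of the best in a class. For classes of VC dimension $d$, the required sample size lies between the orders $\sqrt d/\varepsilon^2$ and $d/\varepsilon^2$. Mutreja and Shafer conjectured that nearly linear dependence on $d$ is sometimes necessary, and asked for a parameter of the class that determines the sample size.

We prove the conjecture by showing that halfspaces require $\Theta(d/\varepsilon^2)$ samples. We also show that no scale-free parameter determines the sample size: the quadratic gap left by the VC dimension is the smallest possible. A scale-sensitive parameter, the *design dimension*, does determine it on every finite domain, up to constant factors and a small shift in $\varepsilon$. When the distribution of the features is known, we express this parameter through pairwise correlations alone. The formula comes from a converse to the second moment method, which we show to be tight up to a universal constant for every problem of detecting signal in binary labels.

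## 1 Introduction

The error of a given classifier can be measured on a small validation set. That measurement does not reveal whether a much better classifier was available. A user who outsources training would like evidence of this as well, without collecting enough data to repeat the training.

Goldwasser et al. (2021) formalized the task as *PAC verification*. Let $\mathcal H$ be a class of binary classifiers and $D$ an unknown distribution of labeled examples. A verifier draws $m$ examples from $D$ and exchanges messages with a prover. If the prover is honest, the verifier should output a classifier $h$ with
$$\mathrm{err}_D(h)\le \min_{g\in\mathcal H}\mathrm{err}_D(g)+\varepsilon .$$
No prover should be able to make it output a classifier that violates this inequality.

If $\mathcal H$ has VC dimension $d$, the verifier can ignore the prover and learn from $O(d/\varepsilon^2)$ examples (Talagrand, 1994). Mutreja and Shafer (2023) proved that $\Omega(\sqrt d/\varepsilon^2)$ examples are always needed, and that the dependence on $d$ is attained by unions of intervals. They conjectured that some classes force every verifier to use a nearly linear number of examples. They also posed the problem of finding a combinatorial quantity that characterizes the sample complexity of verification, as the VC dimension does for learning.

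Our contributions are as follows.

- We show that no scale-free quantity does so. If a number $\Phi(\mathcal H)$ bounds the sample complexity between $\Phi$ and $\Phi^\alpha$, up to arbitrary factors depending on $\varepsilon$, then $\alpha\ge2$ (Theorem 7). The square root of the VC dimension already achieves $\alpha=2$.

- We characterize the sample complexity by a scale-sensitive quantity, the design dimension (Theorem 2). The lower bound covers all interactive verifiers. The matching protocol has one message, and its honest prover needs $O(m^2\log(2|\mathcal X|))$ examples on a domain $\mathcal X$.

- For a known feature distribution, we give an explicit formula (Corollary 4). The sample complexity is governed by the largest $s$ for which some random function $u$, bounded and correlated with $\mathcal H$, satisfies $\mathbb E\,e^{s\langle u,v\rangle}\le 2$, where $v$ is an independent copy of $u$. The main step is a converse to the second moment method (Theorem 3).

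- We prove that halfspaces in $\mathbb R^d$ require $\Theta(d/\varepsilon^2)$ examples, even when the features are known to be Gaussian (Theorem 8). This confirms the conjecture with no logarithmic loss.

Two consequences for the use of verification are worth noting.

- **The benefit of a prover depends on the target accuracy.** The same class can allow an almost quadratic saving at one constant accuracy and none at another.
- **Knowing the feature distribution helps.** It can reduce the verifier's sample size quadratically, even in the worst case over that distribution (Proposition 6).

### 1.1 Related Works

**PAC Verification.** Goldwasser et al. (2021) gave a class requiring $\tilde\Omega(d)$ examples from *proper* verifiers, whose output must lie in $\mathcal H$. Our lower bounds place no restriction on the output. Mutreja and Shafer (2023) verified unions of $d$ intervals with $O(\sqrt d/\varepsilon^{5/2})$ examples. Gur et al. (2024) and Ngo and Kim (2026) study protocols for particular function classes and for statistical query algorithms.

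**Verification and Testing.** Asking the prover for the distribution and then testing the claim is a known strategy (Chiesa and Gur, 2018; Goldwasser et al., 2021). Closest to Theorem 2 is the work of Bun, Desai and Ferreira Pinto Jr. (2026). They relate PAC verification in both directions to identity testing against bounded distinguishers, focusing on the verifier's sample size. We do not claim this general connection as new. The form proved here has three features that we use: it preserves the feature distribution, it loses an arbitrarily small amount of accuracy, and it bounds the prover's sample size. Distinguishing structured labels from random ones is also studied under the name refutation (Vadhan, 2017; Kothari and Livni, 2018).

**Nonparametric Hypothesis Testing.** The second moment method is the standard source of testing lower bounds (Ingster and Suslina, 2003). It is often combined with a truncation that depends on the data. Theorem 3 shows that, for binary labels, such refinements gain only a constant factor in sample size over the best choice of prior. We are not aware of an earlier general result of this kind. Its proof uses reverse hypercontractivity (Borell, 1982; Mossel et al., 2013), which Liu et al. (2020) applied to converses in information theory. Lee et al. (2023) test claimed conditional probabilities by randomizing labels according to the claim, and our protocol uses a one-sided variant of that device.

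**Dimensions in Learning Theory.** Learning under a fixed distribution is governed by metric entropy (Benedek and Itai, 1991), and Corollary 4 plays this role for verification. Lechner and Ben-David (2024) rule out characterizing dimensions for a different problem, distribution learning.

### 1.2 Notations

We write $[n]=\{1,\dots,n\}$, $D^k$ for the $k$-fold product of $D$, and $\mathrm{TV}$ for total variation distance. Given a distribution $\mu$ on $\mathcal X$, we let $\langle u,v\rangle=\mathbb E_\mu[uv]$, and norms are those of $L^p(\mu)$. A *prior* is a finitely supported probability distribution. Logarithms are natural unless a base is shown.

## 2 Definitions and Setup

Let $\mathcal X$ be a finite set, $\mathcal Z=\mathcal X\times\{\pm1\}$, and $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ a nonempty class. For a distribution $D$ on $\mathcal Z$, let $\mathrm{err}_D(h)=D(h(x)\ne y)$ and $\mathrm{err}_D(\mathcal H)=\min_{h\in\mathcal H}\mathrm{err}_D(h)$. A classifier $h:\mathcal X\to\{\pm1\}$ is *$\varepsilon$-optimal* if $\mathrm{err}_D(h)\le\mathrm{err}_D(\mathcal H)+\varepsilon$.

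**PAC Verification.** A verifier has $m$ private i.i.d. examples from $D$ and private randomness. After any number of rounds of interaction, it rejects or outputs a classifier. It is an *$\varepsilon$-verifier* if the following hold for every $D$.

1. *Completeness.* With an honest prover, it outputs an $\varepsilon$-optimal classifier with probability at least $2/3$.
2. *Soundness.* With any prover, it outputs a classifier that is not $\varepsilon$-optimal with probability at most $1/3$.

Let $m(\mathcal H,\varepsilon)$ be the least sample size of an $\varepsilon$-verifier. Define $m_\mu(\mathcal H,\varepsilon)$ in the same way, with $D$ restricted to have marginal $\mu$ on $\mathcal X$. Clearly $m_\mu\le m$. Our lower bounds allow the honest prover to know $D$, while in our upper bounds it only draws examples from $D$.

**Designs.** The *noise distribution* $\nu_\mu$ draws $x\sim\mu$ and an independent uniform label. We call $D$ *$\varepsilon$-biased* if $\mathrm{err}_D(\mathcal H)\le1/2-\varepsilon$, where $0<\varepsilon\le1/2$. An *$\varepsilon$-design of strength $k$* consists of a marginal $\mu$ and a prior $\pi$ on $\varepsilon$-biased distributions such that
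$$\mathrm{TV}\big(\mathbb E_{D\sim\pi}D^k,\ \nu_\mu^k\big)\le 1/10 .$$
The name refers to block designs. Each $D$ is a weighted block of labeled points that some hypothesis fits better than chance, and together the blocks cover $k$-tuples almost evenly.

The *design dimension* $\mathrm{des}(\mathcal H,\varepsilon)$ is the largest strength of an $\varepsilon$-design. We define $\mathrm{des}_\mu(\mathcal H,\varepsilon)$ by fixing $\mu$ and requiring every $D$ in the support of $\pi$ to have marginal $\mu$. A design of strength $k$ also has every smaller strength.

## 3 An Optimal One-Message Protocol

The design dimension concerns only uniformly random labels. In this section we show that it controls verification under every distribution. We start from the classical duality between tests and mixtures (Le Cam, 1973).

**Lemma 1** (Noise test). *For every $\mu$, there is a test on $600(\mathrm{des}(\mathcal H,\varepsilon)+1)$ examples that accepts $\nu_\mu$ with probability at least $19/20$, and accepts each $\varepsilon$-biased distribution with probability at most $1/20$. If only distributions with marginal $\mu$ must be rejected, then $\mathrm{des}$ can be replaced by $\mathrm{des}_\mu$.*

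In the protocol, the prover sends a distribution $Q$ on $\mathcal Z$. Let $h_Q(x)$ be a most likely label of $x$ under $Q$, and let $q(x)\in[1/2,1]$ be its conditional probability. If $Q$ gives $x$ no mass, set $h_Q(x)=1$ and $q(x)=1/2$. The verifier flips just enough labels to turn $Q$ into noise. It flips only labels that agree with $h_Q$, so any advantage of another classifier over $h_Q$ survives.

Call a distribution *admissible* if it is allowed in the setting at hand: any distribution, or any with marginal $\mu$. For a sample size $m$, fix a finite set $\mathcal Q$ of admissible distributions that approximates every admissible distribution within total variation $1/(100m)$.

> **Algorithm 1: Verification by reduction to noise**
>
> **Input:** accuracies $0<\gamma<\varepsilon$; a sample of size $m=600(\mathrm{des}(\mathcal H,\varepsilon-\gamma)+1)+\lceil6/\gamma^2\rceil$.
>
> 1. Receive $Q\in\mathcal Q$ from the prover. Reject any other message.
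> 2. For each example $(x,y)$ with $y=h_Q(x)$, independently flip $y$ with probability $1-1/(2q(x))$.
> 3. On the last $\lceil6/\gamma^2\rceil$ modified examples, check that the empirical error of $h_Q$ is at most $1/2+\gamma/2$.
> 4. On the other modified examples, run the test of Lemma 1 for the marginal of $Q$ and bias $\varepsilon-\gamma$.
>
> **Output:** $h_Q$ if both checks pass; otherwise reject.

**Theorem 2** (Characterization by the design dimension). *Let $\varepsilon\in(0,1/2)$.*

1. ***Lower bound.*** *For every $\gamma\in(0,1/2-\varepsilon]$,*
$$m(\mathcal H,\varepsilon)\ge\mathrm{des}(\mathcal H,\varepsilon+\gamma)-\lceil6/\gamma^2\rceil .$$
2. ***Upper bound.*** *For every $\gamma\in(0,\varepsilon)$, Algorithm 1 is an $\varepsilon$-verifier. Hence*
$$m(\mathcal H,\varepsilon)\le600\big(\mathrm{des}(\mathcal H,\varepsilon-\gamma)+1\big)+\lceil6/\gamma^2\rceil .$$
3. ***Sample size of the prover.*** *Algorithm 1 has an honest prover that uses $O(m^2\log(2|\mathcal X|))$ examples.*

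*The same statements hold for $m_\mu$ and $\mathrm{des}_\mu$.*

The proofs of Lemma 1 and Theorem 2 are in Appendix 7.1. The verifier's bound does not involve $|\mathcal X|$. For fixed $\varepsilon$, the quadratic dependence in part 3 is necessary: the honest prover and the verifier together form a learner, which needs $\Omega(d)$ examples, while $m$ can be $O(\sqrt d)$.

## 4 An Explicit Formula for Known Marginals

### 4.1 A Converse to the Second Moment Method

The definition of a design involves distributions of $k$-tuples. We now show that, when $\mu$ is known, inner products of pairs of functions carry the same information.

Every distribution with marginal $\mu$ has the form
$$P_u(x,y)=\mu(x)\,\frac{1+y\,u(x)}2,\qquad u:\mathcal X\to[-1,1],$$
and $P_0=\nu_\mu$. For a prior $\pi$ on such functions and $s\ge0$, define the *energy*
$$\mathcal E_s(\pi)=\mathbb E_{u,v\sim\pi}\,e^{s\langle u,v\rangle},$$
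where $u$ and $v$ are independent. By Jensen's inequality,
$$\mathcal E_{s/a}(\pi)\le\mathcal E_s(\pi)^{1/a}\qquad\text{for }a\ge1.\tag{1}$$

For a nonempty set $U\subseteq[-1,1]^{\mathcal X}$, let
$$\kappa(U)=\sup\{s\ge0:\ \mathcal E_s(\pi)\le2\text{ for some prior }\pi\text{ on }U\}.$$
Let $k(U)$ be the supremum of the integers $k$ for which some prior $\pi$ on $U$ has $\mathrm{TV}(\mathbb E_{u\sim\pi}P_u^k,P_0^k)\le1/10$.

**Theorem 3** (The second moment method is tight). *For every $\mu$ and $U$:*

1. ***Second moment bound.*** $k(U)\ge\kappa(U)/18-1$.
2. ***Converse.*** $k(U)\le112\,\kappa(U)$.

Part 1 is Ingster's bound. For part 2, proved in Appendix 7.2, we take any prior that is undetectable with $k$ examples. We show that, after conditioning on an event of probability at least $1/5$, its pairwise correlations have exponential tails at scale $1/k$.

Since $\mathrm{err}_{P_u}(h)=(1-\langle u,h\rangle)/2$, the $\varepsilon$-biased distributions with marginal $\mu$ correspond to
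$$U_\varepsilon=\Big\{u\in[-1,1]^{\mathcal X}:\ \max_{h\in\mathcal H}\langle u,h\rangle\ge2\varepsilon\Big\}.$$
Thus $\mathrm{des}_\mu(\mathcal H,\varepsilon)=k(U_\varepsilon)$. Writing $\kappa_\mu(\mathcal H,\varepsilon)=\kappa(U_\varepsilon)$, Theorems 2 and 3 give the following.

**Corollary 4** (Sample complexity for a known marginal). *For $0<\gamma<\varepsilon\le1/4$,*
$$\tfrac1{18}\,\kappa_\mu(\mathcal H,\varepsilon+\gamma)-7\gamma^{-2}\ \le\ m_\mu(\mathcal H,\varepsilon)\ \le\ C\big(\kappa_\mu(\mathcal H,\varepsilon-\gamma)+\gamma^{-2}\big),$$
*where $C$ is a universal constant.*

The lower bounds in Theorem 2 and Corollary 4, and part 1 of Theorem 3, do not use the finiteness of $\mathcal X$.

Corollary 4 yields protocols without the need to construct tests. The next bound is an example. It applies to any class that is well approximated by histograms or by low-degree polynomials.

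**Proposition 5** (Linear approximation). *Let $\mathcal F\subseteq L^2(\mu)$ be a subspace of dimension $r$. Suppose that for each $h\in\mathcal H$ there is $f\in\mathcal F$ with $\|h-f\|_1\le\varepsilon$ and $\|f\|_2\le B$. Then $\kappa_\mu(\mathcal H,\varepsilon)\le\sqrt{2r}\,B^2/\varepsilon^2$.*

### 4.2 Necessity of Knowing the Marginal

One might hope to recover $m(\mathcal H,\varepsilon)$ by maximizing $\kappa_\mu$ over $\mu$. This fails by the largest possible margin.

**Proposition 6** (Cost of an unknown marginal). *For every $d\ge1$, there is a class $\mathcal H$ of VC dimension $d$ such that, for all $\varepsilon\le1/4$,*
$$m(\mathcal H,\varepsilon)\ge d-96\qquad\text{and}\qquad\sup_\mu m_\mu(\mathcal H,\varepsilon)=O(\sqrt d/\varepsilon^3).$$

Propositions 5 and 6 are proved in Appendix 7.3.

## 5 Lower Bounds for Verification

### 5.1 Impossibility for Scale-Free Dimensions

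The sample complexity of agnostic learning is, up to constants, a function of the class times a function of $\varepsilon$. No such factorization exists for verification. Between two constant accuracies, a single class can cross almost the whole range from $\sqrt d$ to $d$.

**Theorem 7** (No scale-free characterization).

1. ***A nearly quadratic jump.*** *Fix $\rho\in(0,1/20]$ and an integer $L\ge1$. There are $c,C>0$ such that, for all large $n$, some class $\mathcal H_n$ of VC dimension at most $n^L$ satisfies*
$$m(\mathcal H_n,\rho^{2L}/8)\ge c\,n^L\qquad\text{and}\qquad m(\mathcal H_n,9\rho)\le C\,n^{(L+1)/2}.$$
2. ***Optimality of the quadratic gap.*** *Let $\alpha,\varepsilon_0>0$. Suppose that positive functions $\Phi,c_1,c_2$ satisfy*
$$c_1(\varepsilon)\,\Phi(\mathcal H)\le m(\mathcal H,\varepsilon)\le c_2(\varepsilon)\,\Phi(\mathcal H)^\alpha$$
*for all $\varepsilon\le\varepsilon_0$ and all classes with $|\mathcal H|\ge2$. Then $\alpha\ge2$.*

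The proof is in Appendix 7.4. In particular, the dependence of the design dimension on $\varepsilon$ cannot be factored out.

### 5.2 Halfspaces

Let $\mathcal H_d=\{x\mapsto\mathrm{sign}(w^\top x):w\in\mathbb R^d\}$, which has VC dimension $d$. For this class, a prover saves at most a constant factor.

**Theorem 8** (Verifying halfspaces is as hard as learning them). *Let $\mu$ be the standard Gaussian distribution on $\mathbb R^d$. There are universal constants $c,C>0$ such that, for all $d\ge1$ and $\varepsilon\le1/8$,*
$$c\,d/\varepsilon^2\le m_\mu(\mathcal H_d,\varepsilon)\le m(\mathcal H_d,\varepsilon)\le C\,d/\varepsilon^2 .$$

The proof, in Appendix 7.5, uses labels that correlate with a halfspace but with no linear function. Such hidden-direction constructions come from statistical query lower bounds (Diakonikolas et al., 2017, 2020).

## 6 Conclusion

We showed that the sample complexity of PAC verification has no scale-free characterization, and we gave a scale-sensitive one. For known marginals it reduces to an energy of pairwise correlations. For halfspaces, verification needs as many examples as learning.

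Our general upper bounds have three limitations. They concern sample size only, with no claim about computation or communication. The output need not belong to $\mathcal H$. They are also stated for finite domains, and we do not know whether the factor $\log|\mathcal X|$ in the prover's sample size can be removed. A further open question is whether the distribution-free design dimension has a description as simple as Corollary 4.

## 7 Appendix

We use the following case of the minimax theorem (Sion, 1958). If $K$ is a compact convex subset of a Euclidean space and $\{F_\theta\}$ is a family of affine functions on $K$, then
$$\max_{\sigma\in K}\inf_\theta F_\theta(\sigma)=\inf_\omega\max_{\sigma\in K}\mathbb E_{\theta\sim\omega}F_\theta(\sigma),$$
where $\omega$ ranges over priors.

### 7.1 Proofs of Lemma 1 and Theorem 2

**Overview of the proof.** A verifier yields a test for noise when it is run against the prover that is honest for noise. Conversely, the label flips turn any suboptimal claim into a detectable departure from noise. To obtain a prover that only has samples, we use the entropy argument known as correlation rounding (Raghavendra and Tan, 2012).

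*Proof of Lemma 1.* Let $k=\mathrm{des}(\mathcal H,\varepsilon)+1$. Every mixture of $k$-fold products of $\varepsilon$-biased distributions is at distance more than $1/10$ from $\nu_\mu^k$. By the minimax theorem, some $\varphi:\mathcal Z^k\to[0,1]$ satisfies
$$\mathbb E_{\nu_\mu^k}\varphi-\mathbb E_{D^k}\varphi\ge1/10$$
for all $\varepsilon$-biased $D$. Average $\varphi$ over $600$ independent batches, and accept if the average is at least $\mathbb E_{\nu_\mu^k}\varphi-1/20$. By Hoeffding's inequality, each error probability is at most $e^{-3}<1/20$. The argument for $\mathrm{des}_\mu$ is identical. ∎

*Proof of Theorem 2.* Let $k_0=\lceil6/\gamma^2\rceil$. An empirical error on $k_0$ examples deviates from its mean by $\gamma/2$ or more in a given direction with probability at most $e^{-3}<1/20$. Each step below applies to both settings, because the flips do not change the marginal and mixtures of admissible distributions are admissible.

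**Part 1.** Take an $\varepsilon$-verifier with $m$ examples and a marginal $\mu$. Define a test on $m+k_0$ examples as follows. Run the verifier on the first $m$ examples, against the prover that is honest for $\nu_\mu$. Accept if it outputs a classifier whose empirical error on the remaining examples exceeds $1/2-\gamma/2$.

Under $\nu_\mu$ every classifier has error $1/2$, so the test accepts with probability at least $\frac23\cdot\frac{19}{20}$. Under an $(\varepsilon+\gamma)$-biased distribution, every $\varepsilon$-optimal classifier has error at most $1/2-\gamma$. By soundness, the test then accepts with probability at most $\frac13+\frac1{20}$. These probabilities differ by at least $1/4$, so there is no $(\varepsilon+\gamma)$-design of strength $m+k_0$.

**Part 2.** Fix $Q$, write $h=h_Q$, and let $D'$ be the distribution of an example from $D$ after the flip. For every classifier $g$,
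$$\mathrm{err}_D(h)-\mathrm{err}_D(g)=D\big(g(x)\ne h(x),\,y\ne h(x)\big)-D\big(g(x)\ne h(x),\,y=h(x)\big).$$
The flip keeps $x$ and only moves labels from $h(x)$ to $-h(x)$. Therefore this difference is at least as large under $D'$ as under $D$.

Suppose that $h$ is not $\varepsilon$-optimal for $D$. Then $\mathrm{err}_{D'}(h)>\mathrm{err}_{D'}(\mathcal H)+\varepsilon$. If $\mathrm{err}_{D'}(h)\ge1/2+\gamma$, step 3 passes with probability at most $1/20$. Otherwise $D'$ is $(\varepsilon-\gamma)$-biased, and step 4 passes with probability at most $1/20$. Since $Q$ is independent of the verifier's sample, the soundness error is at most $1/20$.

Let $T_Q:\mathcal Z^m\to[0,1]$ be the acceptance probability as a function of the sample. If $D=Q$, then given $x$ the modified label equals $h(x)$ with probability $q(x)/(2q(x))=1/2$. Hence $D'$ is the noise distribution with the marginal of $Q$, and
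$$\mathbb E_{Q^m}T_Q\ge9/10.\tag{2}$$
Completeness follows from the construction in part 3.

**Part 3.** Let $J=\lceil200\,m\log(2|\mathcal X|)\rceil$ and $N=Jm$. A prover with $N$ examples is a map from $\mathcal Z^N$ to distributions on $\mathcal Q$. These maps form a compact convex set, and for each $D$ the acceptance probability is affine in the map. We show that for every prior $\omega$ on admissible distributions, some prover is accepted with average probability at least $0.84$.

Draw $D\sim\omega$, and then $Z_1,Z_2,\dots$ i.i.d. from $D$. Let $a_j$ be the conditional entropy of $Z_{j+1}$ given $Z_1,\dots,Z_j$. By exchangeability, $a_j$ is nonincreasing, and it lies in $[0,\log(2|\mathcal X|)]$. So some $j\in\{0,m,\dots,(J-1)m\}$ has $a_j-a_{j+m}\le1/(200m)$.

Given $Z_1,\dots,Z_j$, let $P$ be the conditional law of $Z_{j+1}$ and $W$ that of $(Z_{j+1},\dots,Z_{j+m})$. Every coordinate of $W$ has law $P$, so
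$$\mathbb E\,\mathrm{KL}(W\,\|\,P^m)=m\,a_j-\sum_{i=0}^{m-1}a_{j+i}\le m(a_j-a_{j+m})\le\frac1{200}.$$
By the inequalities of Pinsker and Jensen, $\mathbb E\,\mathrm{TV}(W,P^m)\le1/20$. The prover computes $P$ from its first $j$ examples and sends a nearest $Q\in\mathcal Q$. The verifier's sample has conditional law $W$. By (2), it accepts with average probability at least $9/10-1/100-1/20=0.84$.

By the minimax theorem, one prover is accepted with probability at least $0.84$ under every admissible $D$. By the soundness bound, the verifier then outputs an $\varepsilon$-optimal classifier with probability at least $0.84-0.05>2/3$. ∎

### 7.2 Proof of Theorem 3

We first prove a case of the reverse hypercontractive inequality of Mossel et al. (2013).

**Lemma 9.** *Let $S\sim\nu^k$. Obtain $\tilde S$ by independently replacing each coordinate, with probability $1/2$, by a fresh draw from $\nu$. For nonnegative functions $F$ and $F'$,*
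$$\mathbb E[F(S)F'(\tilde S)]\ge\big(\mathbb E\sqrt F\big)^2\big(\mathbb E\sqrt{F'}\big)^2 .$$
*If both take values in $[0,1]$, the right side is at least $(\mathbb EF)^2(\mathbb EF')^2$.*

*Proof.* Let $k=1$, $\varphi=\sqrt F$ and $\psi=\sqrt{F'}$. By homogeneity we may assume $\mathbb E\varphi=\mathbb E\psi=1$. Let $\sigma,\sigma'$ be the standard deviations of $\varphi,\psi$. The left side equals $\frac12\mathbb E[\varphi^2\psi^2]+\frac12\mathbb E\varphi^2\,\mathbb E\psi^2$. It is at least $1$, because
$$\mathbb E[\varphi^2\psi^2]\ge2\,\mathbb E[\varphi\psi]-1\ge1-2\sigma\sigma',\qquad \mathbb E\varphi^2\,\mathbb E\psi^2=(1+\sigma^2)(1+\sigma'^2)\ge1+2\sigma\sigma'.$$

For $k>1$, condition on the last coordinates $(z,\tilde z)$. By induction, the conditional expectation is at least $\bar F(z)\bar F'(\tilde z)$, where $\bar F(z)=(\mathbb E\sqrt{F(\cdot,z)})^2$ and $\bar F'$ is defined likewise. Now apply the case $k=1$ to $\bar F$ and $\bar F'$. ∎

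**Overview of the proof.** For the converse, we generate a sample from $P_u$ by thinning a noise sample. On average, each discarded point lowers the likelihood of every $v$ that is positively correlated with $u$. Lemma 9 limits how far the total likelihood of a set of alternatives can fall. Hence the set of $v$ that correlate strongly with $u$ must have small prior mass.

*Proof of Theorem 3.* Write $\nu=P_0$. For $S=((x_i,y_i))_{i\le k}$, the likelihood ratio of $P_v^k$ to $\nu^k$ is
$$\Lambda_v(S)=\prod_{i\le k}\big(1+y_iv(x_i)\big).$$

**Part 1.** Let $k<\kappa(U)/18$ be a positive integer. By (1), some prior has $\mathcal E_k(\pi)\le2^{1/18}$. For $\Lambda=\mathbb E_{v\sim\pi}\Lambda_v$,
$$\mathbb E_{\nu^k}\Lambda^2=\mathbb E_{u,v}(1+\langle u,v\rangle)^k\le2^{1/18}.$$
The total variation distance is therefore at most $\frac12(2^{1/18}-1)^{1/2}<1/10$.

**Part 2.** Let $k\ge1$, and let $\pi$ be a prior on $U$ whose mixture $\bar P=\mathbb E_{u\sim\pi}P_u^k$ satisfies $\mathrm{TV}(\bar P,\nu^k)\le1/10$.

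*Step 1: a set of typical alternatives.* Let $\Lambda=\mathbb E_{v\sim\pi}\Lambda_v$ and $G=\{\Lambda\le2\}$. Since $\nu^k(G^c)\le\bar P(G^c)/2$, we have $\bar P(G^c)\le1/5$. For $I\subseteq[k]$, define
$$R_I(S)=\mathbb E_{v\sim\pi}\prod_{i\in I}\Big(1+\tfrac12y_iv(x_i)\Big).$$
This is nonnegative with mean one under $\nu^k$. Thus $\nu^k(R_I>10)\le1/10$, and so $\bar P(R_I>10)\le1/5$.

Let $a(u)=P_u^k(G^c)$. Let $b(u)$ be the average of $P_u^k(R_I>10)$ over all sets $I$ with $|I|\le k/2$. Then $\mathbb E_\pi[a+b]\le2/5$. By Markov's inequality, the set
$$V=\{u:\ a(u)+b(u)\le1/2\}$$
has $\pi(V)\ge1/5$.

Fix $u\in V$ and $t\ge0$. Let $A=\{v\in V:\langle u,v\rangle\ge t\}$ and
$$F(S)=\tfrac12\,\mathbf 1_G(S)\,\mathbb E_{v\sim\pi}\big[\mathbf 1_A(v)\Lambda_v(S)\big].$$
Then $0\le F\le1$, and
$$\mathbb E_{\nu^k}F=\tfrac12\,\mathbb E_\pi\big[\mathbf 1_A(v)(1-a(v))\big]\ge\pi(A)/4.\tag{3}$$

*Step 2: a coupling.* Draw $(S,\tilde S)$ as in Lemma 9, with $\tilde S=((\tilde x_i,\tilde y_i))_{i\le k}$. Put each index $i$ in a random set $I$ independently, with probability $(1+\tilde y_iu(\tilde x_i))/2$. Then $I$ is a uniformly random subset of $[k]$. Given $I$, the coordinates of $\tilde S$ are independent, with law $P_u$ inside $I$ and law $P_{-u}$ outside $I$.

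Consider the event
$$B=\{|I|\le k/2,\ R_I(\tilde S)\le10\}.$$
It depends only on $I$ and the restriction $\tilde S_I$. Its probability satisfies $\Pr(B)\ge\frac12(1-b(u))\ge1/4$.

The variables $S$ and $I$ are independent given $\tilde S$. Applying Lemma 9 with $F'(\tilde S)=\Pr(B\mid\tilde S)$, and using (3), we get
$$\mathbb E[F(S)\mathbf 1_B]\ge\frac{\pi(A)^2}{16}\Pr(B)^2.\tag{4}$$

*Step 3: the effect of the discarded points.* Given $(\tilde S,I)$, the coordinates of $S$ are independent. Each equals the corresponding coordinate of $\tilde S$ with probability $1/2$, and is otherwise a fresh draw from $\nu$. So $1+y_iv(x_i)$ has conditional mean $1+\frac12\tilde y_iv(\tilde x_i)$. Averaging over the coordinates outside $I$, which have law $P_{-u}$, gives
$$\mathbb E\big[\Lambda_v(S)\mid I,\tilde S_I\big]=\Big(1-\tfrac12\langle u,v\rangle\Big)^{k-|I|}\prod_{i\in I}\Big(1+\tfrac12\tilde y_iv(\tilde x_i)\Big).$$
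On $B$ and for $v\in A$, the first factor is at most $e^{-kt/4}$. Therefore
$$\mathbb E[F(S)\mathbf 1_B]\le\tfrac12e^{-kt/4}\,\mathbb E\big[R_I(\tilde S)\mathbf 1_B\big]\le5e^{-kt/4}\Pr(B).\tag{5}$$

*Step 4: bounding the energy.* Combining (4), (5) and $\Pr(B)\ge1/4$ gives $\pi(A)^2\le320\,e^{-kt/4}$, so $\pi(A)\le18\,e^{-kt/8}$. This holds for every $u\in V$. For independent $u,v$ drawn from $\pi'=\pi(\cdot\mid V)$, we obtain
$$\Pr(\langle u,v\rangle\ge t)\le90\,e^{-kt/8}\qquad\text{for all }t\ge0 .$$
Hence
$$\mathcal E_{k/16}(\pi')\le1+\int_0^\infty\frac k{16}\,e^{kt/16}\cdot90\,e^{-kt/8}\,dt=91 .$$
By (1), $\mathcal E_{k/112}(\pi')\le91^{1/7}<2$. Thus $\kappa(U)\ge k/112$. ∎

### 7.3 Proofs of Propositions 5 and 6

*Proof of Proposition 5.* Let $\Pi$ be the orthogonal projection onto $\mathcal F$. Take $u\in U_\varepsilon$, a hypothesis $h$ with $\langle u,h\rangle\ge2\varepsilon$, and its approximation $f$. Since $|u|\le1$, we have $\langle u,f\rangle\ge\varepsilon$, and so $\|\Pi u\|_2\ge\varepsilon/B$.

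For a prior $\pi$ on $U_\varepsilon$, let $\Sigma=\mathbb E_\pi[u\otimes u]$. Then
$$\varepsilon^2/B^2\le\mathrm{tr}(\Pi\Sigma)\le\sqrt r\,\|\Sigma\|_{\mathrm{HS}} .$$
All moments $\mathbb E\langle u,v\rangle^j=\|\mathbb E\,u^{\otimes j}\|^2$ are nonnegative. Keeping the terms $j=0$ and $j=2$ of the exponential series,
$$\mathcal E_s(\pi)\ge1+\frac{s^2}2\|\Sigma\|_{\mathrm{HS}}^2\ge1+\frac{s^2\varepsilon^4}{2rB^4}.$$
This exceeds $2$ when $s>\sqrt{2r}B^2/\varepsilon^2$. ∎

*Proof of Proposition 6.* Let $\mathbb F$ be a finite field with at least $5d^2$ elements, and let $\mathcal X=\mathbb F^2$. For each polynomial $p$ of degree less than $d$, let $h_p(a,b)=1$ if $b=p(a)$, and $-1$ otherwise. By interpolation, any $d$ points with distinct first coordinates are shattered. Two graphs share fewer than $d$ points, so the VC dimension is exactly $d$.

*Unknown marginal.* Let $D_p$ draw $a$ and $y$ uniformly and independently. It sets $b=p(a)$ if $y=1$, and draws $b$ uniformly from $\mathbb F\setminus\{p(a)\}$ otherwise. Then $h_p$ has zero error, so $D_p$ is $1/2$-biased.

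Draw $p$ uniformly and take $d$ examples from $D_p$. Their first coordinates are distinct except with probability at most $\binom d2/|\mathbb F|\le1/10$. Given distinct first coordinates and the labels, the second coordinates are independent and uniform. Hence $\mathrm{des}(\mathcal H,1/2)\ge d$. Theorem 2 with $\gamma=1/4$ gives $m(\mathcal H,\varepsilon)\ge d-96$.

*Known marginal.* Fix $\mu$, and call a point *light* if its mass is at most $\tau=\varepsilon^2/(25d)$. Call $p$ *large* if the light points on its graph have total mass above $\varepsilon/2$. There are fewer than $J=\lceil4/\varepsilon\rceil\le5/\varepsilon$ large polynomials. Otherwise, the light points on $J$ of their graphs would have mass at least $J\varepsilon/2-\binom J2d\tau\ge3/2$.

Let $\mathcal F$ be spanned by the constants, the indicators of points that are not light, and the $h_p$ with $p$ large. Its dimension is at most $31d/\varepsilon^2$. If $p$ is not large, resetting $h_p$ to $-1$ on all light points gives a $\pm1$-valued member of $\mathcal F$ within $L^1$ distance $\varepsilon$. Proposition 5 gives $\kappa_\mu(\mathcal H,\varepsilon)\le8\sqrt d/\varepsilon^3$. Corollary 4 with $\gamma=\varepsilon/2$ completes the proof. ∎

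### 7.4 Proof of Theorem 7

We use the following result on identity testing (Valiant and Valiant, 2017). Given a distribution on $K$ atoms, $O(\sqrt K/\rho^2)$ samples suffice to distinguish it from all distributions at total variation distance at least $\rho$, with both error probabilities at most $1/10$.

**Overview of the proof.** Each hypothesis takes random values on the leaves of a random subtree, and equals $-1$ elsewhere. At fine accuracy these random values matter, and they are nearly uncorrelated across hypotheses. At coarse accuracy, any marginal lets us cut the tree into relatively few pieces so that almost every hypothesis is constant on most of them.

*Proof.* Constants in this proof may depend on $\rho$ and $L$. Put $d=n^L$, $\theta=\rho^{2L}$ and $M=\lceil d/\rho\rceil$.

**Construction.** Let $\mathcal X$ be the set of $d^2$ leaves of the complete $n$-ary tree of depth $2L$, and let $\mu_0$ be uniform on $\mathcal X$. For each $j\in[2^d]$, declare each non-root node *open for $j$* with probability $\rho$, and draw a uniform sign $\sigma_j(x)$ for each leaf. All these choices are independent.

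A leaf is *active for $j$* if all non-root nodes on its path, including itself, are open for $j$. On active leaves, set $h_j=w_j=\sigma_j$. On the other leaves, set $h_j=-1$ and $w_j=0$. The class $\mathcal H_n=\{h_j\}$ has VC dimension at most $d$.

For large $n$, the following three properties hold together with positive probability.

(a) For at least $\theta2^d/4$ indices $j$, the fraction of active leaves is at least $\theta/2$.

(b) With inner products under $\mu_0$, we have $4^{-d}\sum_{j,j'}\exp\big(\frac d2\langle w_j,w_{j'}\rangle\big)\le2$.

(c) For any $n$ indices and any $M$ non-root nodes, at most $6\rho nM$ of the $nM$ index–node pairs are open.

For (a), the fraction of active leaves lies in $[0,1]$ and has mean $\theta$. It is thus at least $\theta/2$ with probability at least $\theta/2$. By independence over $j$, (a) holds with probability tending to one.

For (b), the diagonal terms contribute at most $2^{-d}e^{d/2}\to0$. For $j\ne j'$, condition on everything except $\sigma_j$. The exponent is then a sum of $d^2$ independent signs with coefficients at most $1/(2d)$ in absolute value, so the term has expectation at most $e^{1/8}$. The left side of (b) therefore has mean at most $1.2$ for large $n$. By Markov's inequality, (b) holds with probability at least $0.4$.

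For (c), a binomial variable is at least $t$ with probability at most $2^{-t}$ whenever $t$ is at least six times its mean. So each choice of indices and nodes fails with probability at most $2^{-6nd}$. There are at most $2^{nd}(2d^2)^M=2^{nd+O(d\log n)}$ choices, and (c) holds with probability tending to one.

Fix an outcome with all three properties.

**Fine accuracy.** The inner product $\langle w_j,h_j\rangle$ is the fraction of active leaves. Hence the functions $w_j$ from (a) lie in $U_{\theta/4}$. By (b), the prior $\pi$ that is uniform over these indices has $\mathcal E_{d/2}(\pi)\le32/\theta^2$. By (1),
$$\kappa_{\mu_0}(\mathcal H_n,\theta/4)\ge\frac d{2\log_2(32/\theta^2)} .$$
Theorem 3, and Theorem 2 with $\varepsilon=\gamma=\theta/8$, give $m(\mathcal H_n,\theta/8)\ge m_{\mu_0}(\mathcal H_n,\theta/8)\ge cd$ for large $n$.

**Coarse accuracy.** Fix any marginal $\mu$. The mass of a node is the total $\mu$-mass of its leaves. Call a node *heavy* if its mass exceeds $1/M$. The root is heavy, and each level has fewer than $M$ heavy nodes. A *frontier node* is a node that is not heavy but whose parent is.

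The heavy leaves and the leaf sets of the frontier nodes partition $\mathcal X$. Each part corresponds to a child of a heavy internal node, so there are at most $2LMn$ parts. Pairing the parts with labels divides $\mathcal Z$ into $K=O(nd)$ atoms.

Call $j$ *exceptional* if the frontier nodes open for $j$ have total mass above $6\rho$. We claim that fewer than $n$ indices are exceptional. Otherwise, take $n$ of them, and let $N_z$ count those for which the non-root node $z$ is open. Then
$$\sum_{z\text{ frontier}}\mu(z)N_z>6\rho n .$$
The weights $\mu(z)$ are at most $1/M$ and sum to at most one. So the left side is at most the average of the $M$ largest counts $N_z$. By (c), this average is at most $6\rho n$, a contradiction.

Consider the test that accepts when both of the following checks pass.

- The identity tester, at distance $\rho$, accepts that the atoms have the distribution induced by $\nu_\mu$.
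- Every exceptional $h_j$ has empirical error at least $1/2-\rho$.

For the second check, $O(\log n)$ examples estimate all these errors to within $\rho$ with probability at least $9/10$. The test thus uses $O(\sqrt{nd})$ examples, uniformly in $\mu$, and accepts $\nu_\mu$ with probability at least $4/5$.

Now let $D$ satisfy $\mathrm{err}_D(h_j)\le1/2-8\rho$ for some $j$. If $j$ is exceptional, the second check fails with probability at least $9/10$. Otherwise, let $h'$ equal $h_j$ on heavy leaves and $-1$ elsewhere. Let $E$ be the event that $x$ belongs to a frontier node open for $j$. Then $h_j=h'$ outside $E$.

Both $E$ and $\{h'(x)\ne y\}$ are unions of atoms. Under $\nu_\mu$, their probabilities are at most $6\rho$ and exactly $1/2$, respectively. If the distributions of the atoms under $D$ and $\nu_\mu$ were at distance less than $\rho$, we would get
$$\mathrm{err}_D(h_j)\ge\mathrm{err}_D(h')-D(E)>(1/2-\rho)-7\rho,$$
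which is false. So the first check fails with probability at least $9/10$.

The test rules out an $8\rho$-design at its sample size for every $\mu$. Hence $\mathrm{des}(\mathcal H_n,8\rho)=O(\sqrt{nd})$. Theorem 2 with $\gamma=\rho$ gives $m(\mathcal H_n,9\rho)=O(n^{(L+1)/2})$, which proves part 1.

**Part 2.** Choose $\rho\le\min(\varepsilon_0/9,1/20)$ and any $L$. The assumed lower bound at accuracy $9\rho$ gives $\Phi(\mathcal H_n)=O(n^{(L+1)/2})$. The assumed upper bound at accuracy $\theta/8$ then gives $n^L=O(n^{\alpha(L+1)/2})$. Hence $\alpha\ge2L/(L+1)$ for every $L$, and so $\alpha\ge2$. ∎

### 7.5 Proof of Theorem 8

*Proof.* The upper bound is attained by empirical risk minimization without a prover (Talagrand, 1994).

For the lower bound, let $\tau=\sqrt{2\log2}$. Define $\psi(t)=\mathrm{sign}(t)$ for $|t|\le\tau$, and $\psi(t)=-\mathrm{sign}(t)$ otherwise. For a standard Gaussian $g$,
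$$\mathbb E\big[|g|\,\mathbf 1\{|g|>\tau\}\big]=e^{-\tau^2/2}\,\mathbb E|g|=\tfrac12\mathbb E|g| ,$$
and $\Pr(|g|\le\tau)>3/4$. Therefore
$$\mathbb E\psi(g)=\mathbb E[g\,\psi(g)]=0,\qquad\mathbb E[\psi(g)\,\mathrm{sign}(g)]\ge1/2 .$$

Draw $w$ uniformly from $\{\pm d^{-1/2}\}^d$, and set $u_w(x)=8\varepsilon\,\psi(w^\top x)$. Then $|u_w|\le1$, and its inner product with $\mathrm{sign}(w^\top x)$ is at least $4\varepsilon$. Thus $u_w\in U_{2\varepsilon}$.

The coefficients of $\psi$ in the orthonormal Hermite basis satisfy $\hat\psi_0=\hat\psi_1=0$ and $\sum_i\hat\psi_i^2=1$. Writing $r=w^\top w'$,
$$\langle u_w,u_{w'}\rangle=64\varepsilon^2\sum_{i\ge2}\hat\psi_i^2\,r^i\le64\varepsilon^2r^2 .$$
For independent $w,w'$, the variable $\xi=\sqrt d\,r$ is a normalized sum of independent signs, so $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2/2}$. With $s=d/(256\varepsilon^2)$ and an independent Gaussian $g$, the energy of this prior is at most
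$$\mathbb Ee^{\xi^2/4}=\mathbb Ee^{g\xi/\sqrt2}\le\mathbb Ee^{g^2/4}=\sqrt2 .$$
Hence $\kappa_\mu(\mathcal H_d,2\varepsilon)\ge d/(256\varepsilon^2)$. Part 1 of Theorem 3 and part 1 of Theorem 2, with $\gamma=\varepsilon$, give
$$m_\mu(\mathcal H_d,\varepsilon)\ge\frac{d}{4608\,\varepsilon^2}-\frac7{\varepsilon^2}.\tag{6}$$

To cover small $d$, fix a halfspace $h$ with nonzero normal vector. An $\varepsilon$-optimal classifier $f$ satisfies $\langle f,h\rangle\ge1/2$ under $P_{4\varepsilon h}$, and $\langle f,h\rangle\le-1/2$ under $P_{-4\varepsilon h}$. Run the verifier against the prover that is honest for $P_{4\varepsilon h}$. It outputs an $f$ with $\langle f,h\rangle\ge1/2$ with probability at least $2/3$ under the first distribution, and at most $1/3$ under the second.

The KL divergence between the two distributions is $O(\varepsilon^2)$, so Pinsker's inequality gives $m_\mu(\mathcal H_d,\varepsilon)=\Omega(\varepsilon^{-2})$. Together with (6), this proves the lower bound for all $d$. ∎

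## References

- G. Benedek and A. Itai (1991). Learnability with respect to fixed distributions. *Theoretical Computer Science*.
- C. Borell (1982). Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift*.
- M. Bun, R. Desai and R. Ferreira Pinto Jr. (2026). Testing distributions against bounded distinguishers. arXiv:2607.15645.
- A. Chiesa and T. Gur (2018). Proofs of proximity for distribution testing. *ITCS*.
- I. Diakonikolas, D. Kane and A. Stewart (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.
- I. Diakonikolas, D. Kane and N. Zarifis (2020). Near-optimal SQ lower bounds for agnostically learning halfspaces and ReLUs under Gaussian marginals. *NeurIPS*.
- S. Goldwasser, G. Rothblum, J. Shafer and A. Yehudayoff (2021). Interactive proofs for verifying machine learning. *ITCS*.
- T. Gur, M. Jahanara, M. Khodabandeh, N. Rajgopal, B. Salamatian and I. Shinkar (2024). On the power of interactive proofs for learning. *STOC*.
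- Y. Ingster and I. Suslina (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.
- P. Kothari and R. Livni (2018). Improper learning by refuting. *ITCS*.
- L. Le Cam (1973). Convergence of estimates under dimensionality restrictions. *Annals of Statistics*.
- T. Lechner and S. Ben-David (2024). Inherent limitations of dimensions for characterizing learnability of distribution classes. *COLT*.
- D. Lee, X. Huang, H. Hassani and E. Dobriban (2023). T-Cal: An optimal test for the calibration of predictive models. *Journal of Machine Learning Research*.
- J. Liu, R. van Handel and S. Verdú (2020). Second-order converses via reverse hypercontractivity. *Mathematical Statistics and Learning*.
- E. Mossel, K. Oleszkiewicz and A. Sen (2013). On reverse hypercontractivity. *Geometric and Functional Analysis*.
- S. Mutreja and J. Shafer (2023). PAC verification of statistical algorithms. *COLT*.
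- M. Ngo and M. P. Kim (2026). Publicly-verifiable certificates for statistical algorithms. arXiv:2607.15528.
- P. Raghavendra and N. Tan (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.
- M. Sion (1958). On general minimax theorems. *Pacific Journal of Mathematics*.
- M. Talagrand (1994). Sharper bounds for Gaussian and empirical processes. *Annals of Probability*.
- S. Vadhan (2017). On learning vs. refutation. *COLT*.
- G. Valiant and P. Valiant (2017). An automatic inequality prover and instance optimal identity testing. *SIAM Journal on Computing*.
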